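# Bayesian density estimation under arbitrary coarsening: sharp rates for priors on the latent scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixed-scale data are often modeled by rounding a latent vector whose density receives a prior designed for continuous data. Coarsening can make the optimal rate faster, and we determine how much of this gain such a prior can collect. We consider $\alpha$-Hölder latent densities on $[0,1]^p$ that are bounded away from zero, coarsening by any known Markov kernel, and Hellinger loss on the observed law. Rates are up to logarithmic factors.

One Dirichlet process mixture of B-splines contracts, under every coarsening, at a critical radius defined by local Gaussian widths. For each coarsening with bounded density whose critical radius is not nearly parametric, no prior improves on this radius once half of the sample is replaced by a suitably chosen binary variable. If $\epsilon_n$ and $\bar\epsilon_n$ are the observed and latent minimax rates, the mixture attains $\epsilon_n^{\theta}\bar\epsilon_n^{1-\theta}$, where $\theta=\min\{1/2,\,2\alpha/(2\alpha+p)\}$. No prior does better uniformly over coarsenings, which in this lower bound may depend on $n$. For coordinatewise rounding with arbitrary thresholds there is no loss: we give the minimax rate explicitly, and the same mixture attains it.

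**Keywords:** Coarsened data; Dirichlet process mixture; Gaussian width; Mixed discrete and continuous; Rate of posterior contraction

## 1 Introduction

This paper concerns nonparametric models in which the data are a coarse record of a latent continuous vector. The leading case is mixed-scale data, where continuous, ordinal and count variables arise by transforming or thresholding latent coordinates. Grouping, measurement error and privatization have the same form. These models are attractive because the prior is chosen once, for the latent density, and the measurement scale enters only through the likelihood. We ask what this convenience costs.

On the frequentist side, Hall and Titterington (1987) found optimal rates for smooth multinomial probabilities, and Efromovich (2011) did so for mixed densities with fixed discrete support. On the Bayesian side, Canale and Dunson (2015) showed that the contraction conditions of Ghosal et al. (2000) pass from a latent prior to its rounded version. This yields the latent rate, and they noted that the minimax rate of the observed problem may be faster. Norets and Pelenis (2022) closed the gap, up to logarithms, for regular grids of thresholds. Chérief-Abdellatif and Näf (2026) show that a Dirichlet mixture retains the complete-data rate when data are missing at random. These results treat particular mechanisms.

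Negative results in a related spirit are due to Robins and Ritov (1997) and Ritov et al. (2014), for functionals under priors that ignore a known design. Hoffmann et al. (2015) obtain posterior lower bounds for losses other than the intrinsic one.

Here the coarsening is arbitrary and the loss is the intrinsic one. The minimax rate is governed by metric entropy. For Hölder latent densities bounded away from zero, we show that the rate available to a prior chosen before the coarsening is governed by Gaussian width instead. One fixed prior attains the resulting rate under every coarsening. We prove matching lower bounds, valid for all priors, in three senses:

- for each coarsening with bounded density and a rate that is not nearly parametric, after one binary variable is introduced;
- over the coarsenings with a given minimax rate at a given sample size;
- over the coarsenings whose minimax rate obeys a given power law, slower than $n^{-1/4}$, at all sample sizes.

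Section 2 fixes notation and Section 3 defines the prior. Section 4 states the general results, and Section 5 treats mixed-scale rounding. Proofs are in the Appendix.

## 2 Preliminaries and notation

The latent vector $y^*$ has density $f$ on $I=[0,1]^p$. Fix $\alpha>0$ and $L\ge2$, let $\|\cdot\|_\alpha$ be the usual Hölder norm, and put
$$\mathcal H=\Big\{f:\ \int f=1,\ \|f\|_\alpha\le L,\ f\ge 1/L\Big\}.$$
Unless stated otherwise, positive constants $c,C$ depend only on $\alpha,p,L$ and the base measure of Section 3. They never depend on the coarsening. We take $n\ge3$.

A *coarsening* is a Markov kernel $K$ from $I$ to a standard Borel space. Deterministic maps $y=h(y^*)$ are a special case. Write $Kf$ for the law of $y$, and $\nu=K1$. The density of $Kf$ with respect to $\nu$ is $Tf$, where $Tu=E\{u(y^*)\mid y\}$ is computed for uniform $y^*$. The operator $T$ is positive, fixes constants, and is a contraction on $L_1$ and $L_2$.

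Let $\|\cdot\|$ be the norm of $L_2(\nu)$. The Hellinger distance between observed laws is
$$d_K(f,f')=d(Kf,Kf')=\|\sqrt{Tf}-\sqrt{Tf'}\|.$$
On $\mathcal H$, both $d_K^2$ and the Kullback–Leibler divergence between observed laws are of order $\|T(f-f')\|^2$.

We observe $y_1,\dots,y_n$ independently from $Kf_0$, with $K$ known. The observed and latent minimax rates are given by
$$\epsilon_n(K)^2=\frac1n+\inf_{\hat P}\sup_{f_0\in\mathcal H}E_{f_0}d^2(\hat P,Kf_0),\qquad \bar\epsilon_n=n^{-\alpha/(2\alpha+p)}.$$
The performance of a prior $\Pi$ on latent densities is measured by
$$\mathcal C_n(\Pi,K,r)=\inf_{f_0\in\mathcal H}E_{f_0}\,\Pi\{d_K(f,f_0)\le r\mid y_1,\dots,y_n\},$$
with $0/0=0$ in Bayes' formula. In all lower bounds, the prior may depend on $n,\alpha,L$ and need not be supported on $\mathcal H$.

## 3 Latent mixture prior

Knots $t_0\le\dots\le t_\rho$ with $t_0<t_\rho$ determine a B-spline of order $\rho$, which we normalize to be a density. Uniform densities and rescaled beta densities with integer parameters are examples. Let $\mathcal D_{\rho,J}$ be the finite set of products of $p$ such densities, one for each coordinate, with knots in $2^{-J}\mathbb Z\cap[0,1]$.

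Let $P_0$ be a distribution on $\bigcup_{\rho\ge1,J\ge0}\mathcal D_{\rho,J}$ such that, for some constants $c_\rho$,
$$\sum_\psi P_0(\psi)^{1/2}<\infty,\qquad P_0(\psi)\ge2^{-c_\rho(J+1)}\quad(\psi\in\mathcal D_{\rho,J}).\tag{1}$$
For example, give each triple $(\rho,J,\psi)$ with $\psi\in\mathcal D_{\rho,J}$ mass proportional to $2^{-4p(\rho+1)(J+1)}$. The prior $\Pi_{DP}$ is the Dirichlet process mixture
$$f=\sum_{l\ge1}\pi_l\psi_l,\qquad \pi_l=V_l\prod_{i<l}(1-V_i),\qquad V_l\sim U(0,1),\qquad\psi_l\sim P_0,$$
with all variables independent. It does not depend on $K$, $n$, $\alpha$ or $L$.

## 4 Theoretical properties

From now on $\rho=\lceil\alpha\rceil+2$. Let $B_{jl}$, $l=1,\dots,N_j$, be the tensor B-spline basis of order $\rho$ on $I$, with mesh $2^{-j}$ and $\rho$-fold boundary knots, scaled so that $\sum_lB_{jl}=1$. Put $r_j=2^{-j\alpha}$ and
$$Z_j=\Big\{r_j\sum_lc_l\,TB_{jl}:\ |c_l|\le1\Big\},\qquad W_j(\delta)=E\sup_{z\in Z_j,\ \|z\|\le\delta}\langle g,z\rangle,$$
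where $g$ is a standard Gaussian vector in the span of $Z_j$. Thus $Z_j$ is the observed image of the Hölder perturbations at resolution $2^{-j}$. The *critical radius* is
$$\delta_n(K)=\inf\big\{\delta\ge n^{-1/2}:\ W_j(\delta)\le\sqrt n\,\delta^2\ \text{ for all }j\ge0\text{ with }r_j>\delta\big\}.\tag{2}$$
By convexity $W_j(\delta)/\delta$ is nonincreasing, so every $\delta>\delta_n(K)$ satisfies the condition in (2). Equations of this type are familiar from least squares and minimum contrast estimation (Birgé and Massart, 1993; Wainwright, 2019).

**Theorem 1.** *For every coarsening $K$,*
$$\mathcal C_n\big(\Pi_{DP},K,\,C\delta_n(K)(\log n)^2\big)\ge1-C/n .$$

A prior built for one particular $K$ can attain $\epsilon_n(K)\sqrt{\log n}$. It suffices to take the uniform distribution on the net of Lemma 6 and apply Ghosal et al. (2000). The next result shows that, for coarsenings with bounded density, an improvement on $\delta_n(K)$ does not survive one binary variable.

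For $w:I\to[-1/2,1/2]$, let $K^w$ toss a fair coin and report the result. On heads it applies $K$. On tails it reports $z\in\{-1,1\}$ with $E(z\mid y^*)=w(y^*)$.

**Theorem 2.**

*(a) For all $K$ and $w$, we have $\delta_n(K^w)\le3\delta_n(K)$ and $\epsilon_n(K^w)\le C\epsilon_n(K)\sqrt{\log n}$.*

*(b) For $\Lambda\ge1$ and $\omega>0$ there is $A<\infty$ with the following property. Suppose that $K(\cdot\mid x)$ has a $\nu$-density bounded by $\Lambda$ for every $x$, and that $\delta_n(K)\ge A\sqrt{(\log n)/n}$. Then for every prior $\Pi$, even one depending on $K$, there is $w$ such that*
$$\mathcal C_n\big(\Pi,K^w,\delta_n(K)/(5A)\big)\le\omega .$$

Part (b) covers every locally differentially private mechanism with fixed privacy parameter, and the mechanism may change with $n$.

We next determine how far the attainable rate can be from the minimax rate. No boundedness of $K$ is assumed.

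**Theorem 3.** *Let $\theta=\min\{1/2,\ 2\alpha/(2\alpha+p)\}$.*

*(a) For every coarsening $K$,*
$$\mathcal C_n\big(\Pi_{DP},K,\,C\epsilon_n(K)^\theta\,\bar\epsilon_n^{\,1-\theta}(\log n)^{5/2}\big)\ge1-C/n .$$

*(b) For $\omega>0$ there are $c_\omega>0$ and $n_\omega$ such that the following holds whenever $n\ge n_\omega$ and $n^{-1/2}\le\epsilon\le c_\omega\bar\epsilon_n$. For every prior $\Pi$ there is a measurable map $h$ from $I$ to a finite set with*
$$\epsilon_n(h)\le C\epsilon,\qquad \mathcal C_n\big(\Pi,h,\,c_\omega\,\epsilon^\theta\,\bar\epsilon_n^{\,1-\theta}\big)\le\omega .$$

For $\alpha\ge p/2$, the best uniform guarantee is therefore the geometric mean of the two minimax rates. If $\alpha=p=1$ and the observed problem has rate $n^{-1/2}$, transferring the latent rate gives $n^{-1/3}$, while the best guarantee is $n^{-5/12}$. The value of $\theta$ depends on the positivity of $T$, through inequality (6) below.

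Theorem 3 uses the minimax rate at one sample size. More can be said if that rate is controlled at all sample sizes. Let $\mathcal K(\gamma,A)$ be the set of coarsenings with $\epsilon_m(K)\le Am^{-\gamma}$ for all $m$.

**Theorem 4.** *For $\alpha/(2\alpha+p)<\gamma\le1/2$, put*
$$\gamma^*=\gamma\quad\text{if }\gamma\ge\tfrac14,\qquad \gamma^*=\Big(4+\frac p\alpha\,\frac{1-4\gamma}{1-2\gamma}\Big)^{-1}<\gamma\quad\text{if }\gamma<\tfrac14 .$$
*Constants may now also depend on $\gamma$ and $A$.*

*(a) Every $K\in\mathcal K(\gamma,A)$ satisfies $\mathcal C_n(\Pi_{DP},K,Cn^{-\gamma^*}(\log n)^{7/2})\ge1-C/n$.*

*(b) Let $\gamma<1/4$ and let $A$ be sufficiently large. For $\omega>0$ there is $c_\omega>0$ such that, for all large $n$ and every prior $\Pi$, some $K\in\mathcal K(\gamma,A)$ has $\mathcal C_n(\Pi,K,c_\omega n^{-\gamma^*})\le\omega$.*

**Remark 1.** As is usual in minimax statements, the least favorable $w$, $h$, $K$ and $f_0$ depend on $n$ and on the prior. The lower bounds concern contraction of the posterior, not the risk of its mean. The logarithmic factors have not been optimized.

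## 5 Application to mixed-scale data

A *rounding* is a map $h(x)=(h_1(x_1),\dots,h_p(x_p))$ with every $h_i$ nondecreasing. A coordinate may be continuous, ordinal, an unbounded count, or partly continuous and partly discrete. The thresholds are arbitrary and may depend on $n$. Let $\ell_i(t)$ be the length of the level set of $h_i$ containing $t$, and define
$$\Psi_n(h)=\sup_{0<b\le1}\int_I\min\Big\{b^{2\alpha},\ \frac1{n\prod_{i=1}^p\max\{\ell_i(x_i),b\}}\Big\}\,dx .$$

**Theorem 5.** *For every rounding $h$,*
$$c\,\Psi_n(h)\le\epsilon_n(h)^2\le C\,\Psi_n(h)(\log n)^3,$$
*and $\mathcal C_n(\Pi_{DP},h,C\Psi_n(h)^{1/2}(\log n)^{3/2})\ge1-C/n$.*

For latent densities in $\mathcal H$, this answers the minimax question of Canale and Dunson (2015) up to logarithms.

**Example 1.** Suppose that $p_1$ coordinates are continuous and the others have fixed finite sets of thresholds. Then $\Psi_n\asymp n^{-2\alpha/(2\alpha+p_1)}$. If instead discrete coordinate $i$ has $q_i$ equal cells, then
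$$\Psi_n=\min_S\Big(n^{-1}\prod_{i\in S}q_i\Big)^{2\alpha/(2\alpha+p-|S|)},$$
where $S$ ranges over sets of discrete coordinates. This is the isotropic rate of Norets and Pelenis (2022). They also allow anisotropy and unbounded latent variables, which we do not treat.

**Example 2.** Take $p_1$ continuous coordinates and one count whose $q$th cell has length of order $q^{-1-\beta}$, with $\beta>0$. The count then has tail index $\beta$. Up to constants, the supremum is attained at $b=n^{-1/(2\alpha+p_1)}$ or $b=n^{-1/(2\alpha+p_1+1)}$, and
$$\Psi_n\asymp\max\big\{n^{-2\alpha/(2\alpha+p_1)},\ n^{-\{2\alpha+\beta/(1+\beta)\}/(2\alpha+p_1+1)}\big\}.$$
The count changes the exponent exactly when $\beta p_1<2\alpha$.

## Appendix A: Proofs

We use the following spline facts (Schumaker, 2007).

- **(S1)** $N_j\le C2^{jp}$, and the supports have diameter at most $C2^{-j}$. Also $\|\sum_lc_lB_{jl}\|_\alpha\le Cr_j^{-1}\max|c_l|$ and $\max|c_l|\le C\|\sum_lc_lB_{jl}\|_\infty$.
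- **(S2)** Each $f\in\mathcal H$ is uniformly within $Cr_j$ of a level-$j$ spline.
- **(S3)** A B-spline is a nonnegative combination of those B-splines of any finer knot sequence that are supported within its support.

Let $H(\epsilon,Z)$ be the logarithm of the $\epsilon$-covering number of $Z$. For $Z$ in a ball of radius $\delta$ in dimension $N$, Dudley's bound (Wainwright, 2019) gives, for $0<\epsilon\le\delta$,
$$E\sup_{z\in Z}\langle g,z\rangle\le C\epsilon\sqrt N+C\int_\epsilon^\delta H(t,Z)^{1/2}\,dt .\tag{3}$$
For $\epsilon>\delta$ the first term alone is a bound.

We also use the Le Cam–Birgé bound (Birgé, 1983). If a family of laws has Hellinger $\epsilon$-entropy at most $m\epsilon^2$, and $m\epsilon^2\ge1$, then its minimax squared Hellinger risk from $m$ observations is at most $C\epsilon^2$.

### Proof of Theorem 1

The first lemma splits the true density into nonnegative layers. The second reduces contraction to sparse approximation of the observed law.

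**Lemma 1.** *There is a constant $j_0$ such that, for $f_0\in\mathcal H$ and $J\ge j_0$, there are splines $u_j=\sum_lc_{jl}B_{jl}$ with $0\le c_{jl}\le Cr_j$ and*
$$\Big\|f_0-\frac1{2L}-\sum_{j=j_0}^Ju_j\Big\|_\infty\le Cr_J .$$

*Proof.* Let $s_j$ be the spline in (S2). By (S1), the level-$j$ coefficients of $s_j-s_{j-1}$ are at most $C_1r_j$ in absolute value. Compare $s_j$ with $\sum_lf_0(x_l)B_{jl}$, where $x_l$ lies in the support of $B_{jl}$. This shows that the coefficients of $s_j$ are at least $1/L-C2^{-j\min(\alpha,1)}$.

Choose $j_0$ so that this bound exceeds $3/(4L)$ at $j_0$ and $C_1\sum_{j>j_0}r_j\le1/(4L)$. Take $u_j=s_j-s_{j-1}+C_1r_j$ for $j>j_0$, and $u_{j_0}=s_{j_0}-1/(2L)-C_1\sum_{j_0<j\le J}r_j$. ∎

**Lemma 2.** *Let $f_0\in\mathcal H$, and let $u\ge1/(2L)$ be a nonnegative combination of $m$ kernels from $\mathcal D_{\rho,J}$, with $J\le C\log n$. If $R\ge n\|T(u-f_0)\|^2+m\log n$, then*
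$$E_{f_0}\Pi_{DP}\{d_K^2(f,f_0)>CR(\log n)/n\mid y_1,\dots,y_n\}\le C/n .$$

*Proof.* Since $d_K^2\le2$, we may assume $R\le n$. Then $|\int u-1|\le\|T(u-f_0)\|\le1$. The density $\tilde f=u/\int u=\sum_{l\le m}a_l\tilde\psi_l$ is therefore at least $1/(4L)$, and
$$\chi^2=\int\frac{(Tf_0-T\tilde f)^2}{T\tilde f}\,d\nu\le CR/n .$$

The prior density of $(\pi_1,\dots,\pi_m)$ is at least one on the simplex. Consider the event that $\psi_l=\tilde\psi_l$ and $0\le\pi_l-(1-1/n)a_l\le1/(nm)$ for all $l\le m$. By (1) it has probability at least $e^{-CR}$, and on it $f\ge(1-1/n)\tilde f$. Moreover $E_{f_0}\prod_i(Tf_0/T\tilde f)(y_i)=(1+\chi^2)^n$. Writing $\mathcal L(f)=\prod_i(Tf/Tf_0)(y_i)$, Markov's inequality gives
$$\int\mathcal L\,d\Pi_{DP}\ge e^{-C_1R}\quad\text{with probability at least }1-1/n.\tag{4}$$

Let $N=\lceil C_2R\rceil$ with $C_2$ large. The event $\sum_{l>N}\pi_l>1/n$ has prior probability at most $(\log n)^N/N!\le e^{-N}$. By (4), its expected posterior probability is at most $C/n$.

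Partition the complement into cells according to $\psi_l$ and $\lfloor nN\pi_l\rfloor$ for $l\le N$. Each cell $F$ has $L_1$-diameter at most $3/n$, and (1) gives $\sum_F\Pi_{DP}(F)^{1/2}\le e^{CR\log n}$. Suppose $F$ meets $\{d_K(f,f_0)>\eta\}$, where $\eta^2\ge12/n$. Then every mixture over $F$ is at distance at least $\eta/2$ from $f_0$. Conditioning successively on the observations, as in Walker (2004), gives
$$E_{f_0}\Big(\int_F\mathcal L\,d\Pi_{DP}\Big)^{1/2}\le\Pi_{DP}(F)^{1/2}e^{-n\eta^2/8}.$$
Bound the posterior probability of each such cell by its square root, apply (4), and sum. Taking $n\eta^2=CR\log n$ finishes the proof. ∎

The next two lemmas turn a bound on Gaussian width into a sparse positive approximation. The duality and Gaussian randomization in Lemma 3 are in the spirit of Juditsky and Nemirovski (2018).

**Lemma 3.** *Let $v_1,\dots,v_N$, $N\ge2$, be vectors in a Euclidean space. Let $W=EF(g)$, where*
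$$F(g)=\sup\Big\{\langle g,z\rangle:\ z=\sum_lc_lv_l,\ |c_l|\le1,\ \|z\|\le\delta\Big\}.$$
*There is a subspace $V$ with*
$$\delta\sqrt{\dim V}+\sum_l\operatorname{dist}(v_l,V)\le CW\sqrt{\log N}.$$

*Proof.* By the minimax theorem, with $S$ ranging over linear operators,
$$\Gamma:=\min_S\Big\{\delta\|S\|_{HS}+\sum_l\|v_l-Sv_l\|\Big\}=\max\Big\{\sum_l\langle u_l,v_l\rangle:\ \|u_l\|\le1,\ \Big\|\sum_lv_lu_l^T\Big\|_{HS}\le\delta\Big\}.$$
For maximizing $u_l$, put $z=\sum_l\langle u_l,g\rangle v_l$ and $t=\max\{\|z\|/\delta,\ \max_l|\langle u_l,g\rangle|\}$. Then
$$E\langle g,z\rangle=\Gamma,\qquad \langle g,z\rangle\le tF(g),\qquad Et^2\le C\log N.$$
As $F$ is a seminorm, $EF(g)^2\le CW^2$. The Cauchy–Schwarz inequality gives $\Gamma\le CW\sqrt{\log N}$.

For a minimizing $S$, let $V$ be spanned by the eigenvectors of $(\mathrm{Id}-S)^T(\mathrm{Id}-S)$ with eigenvalue below $1/4$. Unit vectors $v\in V$ have $\|Sv\|\ge1/2$, so $\dim V\le4\|S\|_{HS}^2$. Also $\operatorname{dist}(v,V)\le2\|v-Sv\|$ for every $v$. ∎

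Lemma 4 combines Carathéodory's theorem with Maurey's approximation bound (Pisier, 1981). Its proof adapts the iterated rounding idea of Bansal (2019). Related positive quadratures appear in Hayakawa et al. (2022).

**Lemma 4.** *Let $c\in[0,1]^N$, let $V$ have dimension $q$, and let $S>\sum_l\operatorname{dist}(v_l,V)$. For each integer $m\ge1$ there is $c'\in[0,\infty)^N$, with at most $m+2q+1$ nonzero entries, such that*
$$\Big\|\sum_l(c_l'-c_l)v_l\Big\|^2\le2S^2/m .$$

*Proof.* Choose $a_l>\operatorname{dist}(v_l,V)$ with $\sum a_l=S$. Let $e_l$ be the component of $v_l/a_l$ orthogonal to $V$, so that $\|e_l\|\le1$. Put $x_l=a_lc_l$. Indices with $x_l>S/m$ keep their coefficients.

On the other indices, consider the polytope
$$0\le z_l\le S/m,\qquad\sum z_l=\sum x_l,\qquad\sum(z_l-x_l)v_l/a_l\perp V,$$
and the function $\Phi(z)=\|\sum(z_l-x_l)e_l\|^2-2\sum z_l^2$. Among its minimizers choose one for which $F=\{l:0<z_l<S/m\}$ is smallest.

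Suppose $|F|\ge2q+2$. The Gram matrix of $(e_l)_{l\in F}$ has trace at most $|F|$, so fewer than $|F|/2$ of its eigenvalues exceed 2. Hence some nonzero direction supported on $F$ is orthogonal to the corresponding eigenvectors and respects the $q+1$ linear constraints. Along this direction $\Phi$ is concave with an interior minimum, so it is constant. Moving to the boundary reduces $F$, a contradiction.

Put $c_l'=z_l/a_l$. Every nonzero coefficient outside $F$ has $a_lc_l'\ge S/m$, so there are at most $m$ of them. Finally $\Phi(z)\le\Phi(x)\le0$, so the squared error is at most $2\sum z_l^2\le2S^2/m$. ∎

To prove the theorem, put $\delta=2\delta_n(K)$. Let $J$ be the smallest integer $J\ge j_0$ with $r_{J+1}\le\delta$, so that $J\le C\log n$. For $j_0<j\le J$, apply Lemma 3 to $v_l=r_jTB_{jl}$. By (2),
$$\dim V\le Cn\delta^2\log n,\qquad\sum_l\operatorname{dist}(v_l,V)\le C\delta^2\sqrt{n\log n}.$$
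Lemma 4, with $m=\lceil n\delta^2\log n\rceil$, then replaces the layer $u_j$ of Lemma 1 by a nonnegative combination $\tilde u_j$ of at most $Cn\delta^2\log n$ B-splines, with $\|T(\tilde u_j-u_j)\|\le C\delta$.

The function $u=1/(2L)+u_{j_0}+\sum_{j_0<j\le J}\tilde u_j$ uses at most $Cn\delta^2(\log n)^2$ kernels and satisfies $\|T(u-f_0)\|\le C\delta\log n$. Apply Lemma 2 with $R=Cn\delta^2(\log n)^3$. ∎

### Proof of Theorem 2

The three posterior lower bounds rest on the next lemma. Let $K^{w,a}$ be defined like $K^w$, but with the binary variable recorded with probability $a\le1/2$. Write $w(f)=\int wf$.

**Lemma 5.** *Let $\tau>0$, $\eta=\tau\sqrt a$ and $t\ge n\eta^2\ge1$. Let $(f_v,w_v)$ be a random pair with $f_v\in\mathcal H$ and $|w_v|\le1/2$. Assume:*

*(i) with probability at least $1-\zeta$, both $\tau\le w_v(f_v)\le2\tau$ and $\|T(f_v-1)\|\le\eta$;*

*(ii) $P\{|w_v(f)|\ge\tau/2\}\le e^{-4t}$ for each fixed density $f$ with $d_K(f,1)\le2\eta$.*

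*Then for every prior $\Pi$ there is $v$ with $\mathcal C_n(\Pi,K^{w_v,a},\eta/5)\le\zeta+Cn\eta^2/t$.*

*Proof.* Draw $v$, and then draw the data under $f_v$. Call $v$ good if it satisfies (i). Put
$$G=\{f:d_K(f,1)\le2\eta\},\qquad A_v=\{f:|w_v(f)|\ge\tau/2\}.$$
We have
$$d^2_{K^{w,a}}(f,f')\ge\tfrac12d_K^2(f,f')+\tfrac a6\{w(f)-w(f')\}^2 .$$
For good $v$, the ball of radius $\eta/5$ around $f_v$ thus lies in $G\cap A_v$, and $|w_v(f)|\le3\tau$ on it.

Let $X$ consist of the coin tosses and the outcomes of $K$. Let $\mu_X$ be the posterior given $X$ alone, conditioned on $G$. If its normalizing constant vanishes, the ball has posterior probability zero, and we take $\mu_X$ to be the point mass at $1$. The map $X\mapsto\mu_X$ does not involve $v$.

Let $\mathcal E=\{\mu_X(A_v)>e^{-2t}\}$. If $X$ were generated under $f=1$, independently of $v$, then (ii) would give $P(\mathcal E)\le e^{-2t}$. For good $v$, the likelihood ratio of the actual law of $X$ to this law has second moment at most $e^{n\eta^2}$. By Cauchy–Schwarz, under the actual law,
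$$P(\mathcal E,\ v\text{ good})\le e^{n\eta^2/2-t}\le e^{-t/2}.$$

The $n_1$ binary observations multiply the likelihood by $\ell(w_v(f))$, where $\ell(u)=\prod_i(1+z_iu)$. For $|u|\le\min(3\tau,1/2)$,
$$2|\log\ell(u)|\le U:=6\tau\Big|\sum_iz_i\Big|+18n_1\tau^2 .$$
For good $v$ we have $EU\le Cn\eta^2$, so $P(U>t)\le Cn\eta^2/t$.

Suppose $v$ is good, $U\le t$ and $\mathcal E$ fails. Restrict the denominator of Bayes' formula to $G\setminus A_v$. The ball then has posterior probability at most $e^te^{-2t}/(1-e^{-2t})\le2e^{-t}$. Averaging over $v$ proves the lemma. ∎

We also need the usual link between minimax risk and entropy (Yang and Barron, 1999).

**Lemma 6.** *For $m\ge2$, the entropies of $T\mathcal H$ and of every $Z_j$ at radius $C\epsilon_m(K)$ are at most $Cm\epsilon_m(K)^2\log m$.*

*Proof.* Let $M(\epsilon)$ be the largest size of an $\epsilon/2$-separated subset of $T\mathcal H$ lying within $\epsilon$ of a point of $T\mathcal H$. By convexity, $M$ is nonincreasing. By Fano's inequality, $\log M(\epsilon)>C(1+m\epsilon^2)$ forces a minimax risk of at least $c\epsilon^2$. Hence $\log M(\epsilon)\le Cm\epsilon_m(K)^2$ when $\epsilon$ is a large constant multiple of $\epsilon_m(K)$.

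Covering successively at $O(\log m)$ dyadic radii gives the claim for $T\mathcal H$. By (S1), $Z_j\subset C(T\mathcal H-1)+[-1,1]$, which gives the rest. ∎

*Part (a).* The binary branch adds a two-dimensional space, so the width for $K^w$ is at most $W_j(\delta)+\sqrt2\,\delta$. If $\delta>\delta_n(K)$, this width at $3\delta$ is at most $3\sqrt n\delta^2+3\sqrt2\,\delta\le\sqrt n(3\delta)^2$. The binary branch adds $O(\log n)$ to the entropy in Lemma 6, and the Le Cam–Birgé bound gives the second claim.

*Part (b).* Write $\delta_n=\delta_n(K)$, and put $\eta=\delta_n/A$, $a=1/2$ and $\tau=\sqrt2\eta$. Then $n\eta^2\ge\log n$. Some $j$ violates the condition in (2) at $\delta_n/2$. With $W=W_j(\eta)$ and $\sigma=\eta/W$, monotonicity of $W_j(\delta)/\delta$ gives
$$\sigma^{-2}\ge A^2n\eta^2/4 .$$

Let $u_g=r_j\sum_lc_lB_{jl}$ be a measurable choice of spline for which $Tu_g$ attains the supremum defining $W$. For a small constant $c_0$, the density $f_g=1+c_0(u_g-\int u_g)$ belongs to $\mathcal H$, is at most 2, and satisfies $\|T(f_g-1)\|\le\eta$. Let $k_x$ be the density of $K(\cdot\mid x)$, and define
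$$\tilde w_g(x)=\frac{3\tau}{2c_0W}\langle g,k_x-1\rangle,\qquad\text{so that}\qquad\tilde w_g(f)=\frac{3\tau}{2c_0W}\langle g,Tf-1\rangle .$$

The supremum $\langle g,Tu_g\rangle$ has mean $W$ and variance at most $\eta^2$, and $|\int u_g|\le\eta$. Thus $|\tilde w_g(f_g)-3\tau/2|\le\tau/4$ with probability at least $1-C\sigma^2$.

If $d_K(f,1)\le2\eta$, then $\|Tf-1\|\le4\sqrt\Lambda\,\eta$, because $Tf\le\Lambda$. For such a fixed $f$,
$$P\{|\tilde w_g(f)|\ge\tau/4\}\le2e^{-c/(\Lambda\sigma^2)}.$$

Let $w_g$ be $\tilde w_g$ truncated to $[-1/2,1/2]$. Each $\tilde w_g(x)$ is centered normal with variance at most $C\Lambda\sigma^2$. For any fixed density $f$ and large $A$, Markov's inequality gives
$$P\Big\{\int|w_g-\tilde w_g|f>\tau/8\Big\}\le C\tau^{-1}e^{-c/(\Lambda\sigma^2)}\le e^{-c'A^2n\eta^2/\Lambda}.$$
The case $f=1$ also controls the truncation error at $f_g$, since $f_g\le2$. Lemma 5 now applies with $t=cA^2n\eta^2/\Lambda$ and $\zeta\le C\Lambda/A^2$. Take $A$ large. ∎

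### Proof of Theorems 3(a) and 4(a)

By monotonicity of $W_j(\delta)/\delta$, for $\delta\ge n^{-1/2}$ and $B\ge1$,
$$W_j(\delta)\le B\sqrt n\,\delta^2\ \text{ for all }j\text{ with }r_j>\delta\quad\Longrightarrow\quad\delta_n(K)\le B\delta.\tag{5}$$
In each case we verify the left side and apply Theorem 1.

*Theorem 3(a).* Write $\epsilon=\epsilon_n(K)$, $k=n\epsilon^2$, $D=n\bar\epsilon_n^2$ and $\delta=\epsilon^\theta\bar\epsilon_n^{1-\theta}$. The general bound $W_j(t)\le t\sqrt{N_j}$ gives $\delta_n(K)\le C\bar\epsilon_n$. We may therefore assume $\epsilon\le\bar\epsilon_n$, and then $\delta\ge\epsilon$ and $\delta^2\ge\epsilon\bar\epsilon_n$.

Choose $i$ with $2^{ip}\asymp D$, so that $r_i\asymp\bar\epsilon_n$. For $j\le i$ and any $t>0$, (3) and Lemma 6 give
$$W_j(t)\le Ct\sqrt{k\log n}+C\epsilon\sqrt D .$$
At $t=\delta$ this is at most $C\delta^2\sqrt{n\log n}$, as required.

For finer levels, put $S_j=\sum_l\|TB_{jl}\|$. The width of the whole set $Z_j$ is $\sqrt{2/\pi}\,r_jS_j$, and $Z_j$ lies in the ball of radius $r_j$. Taking $j=i$ and $t=r_i$ in the last display gives $S_i\le C\sqrt{k\log n}$.

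For $j>i$, use (S3) to write $B_{il}=\sum_{l'}a_{ll'}B_{jl'}$. Here $a_{ll'}\ge0$, $\sum_la_{ll'}=1$, and each row has at most $C2^{(j-i)p}$ nonzero entries. The functions $TB_{jl'}$ are nonnegative, so
$$\sum_{l'}a_{ll'}^2\|TB_{jl'}\|^2\le\|TB_{il}\|^2 .$$
Applying Cauchy–Schwarz in each row and summing over $l$ gives
$$S_j\le C2^{(j-i)p/2}S_i.\tag{6}$$
Consequently
$$W_j(\delta)\le C\sqrt{n\log n}\;\epsilon\bar\epsilon_n\,(r_j/\bar\epsilon_n)^{1-p/(2\alpha)}.$$
If $\alpha\ge p/2$, the last factor is bounded. If $\alpha<p/2$ and $r_j>\delta$, it is at most $(\delta/\bar\epsilon_n)^{1-p/(2\alpha)}$, which equals $\delta^2/(\epsilon\bar\epsilon_n)$ by the definition of $\theta$. In both cases (5) holds with $B=C\sqrt{\log n}$.

*Theorem 4(a).* Lemma 6 with $m\asymp t^{-1/\gamma}$ gives $H(t,Z_j)\le Ct^{2-1/\gamma}\log(2/t)$ for $0<t\le1$. Put $\delta=n^{-\gamma^*}$ and $M=\delta^{-p/\alpha}$, so that $N_j\le CM$ whenever $r_j>\delta$.

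If $\gamma\ge1/4$, use (3) with $\epsilon=(nM)^{-1/2}$. This gives
$$W_j(\delta)\le C(\log n)^{3/2}\delta^{2-1/(2\gamma)}=C(\log n)^{3/2}\sqrt n\,\delta^2 .$$
If $\gamma<1/4$, use $\epsilon=M^{-\gamma/(1-2\gamma)}$. This gives
$$W_j(\delta)\le C\sqrt{\log n}\;M^{(1-4\gamma)/(2-4\gamma)}=C\sqrt{n\log n}\;\delta^2 .$$
Again (5) applies. ∎

### Proof of Theorems 3(b) and 4(b)

We construct a coarsening that hides the fine position of $y^*$ among decoys. It barely detects smooth fine-scale perturbations. It does detect the much larger perturbations that a prior would need in order to anticipate an unknown binary variable.

*Step 1: the coarsening.* Let $D_0$ and $s>1$ be powers of $2^p$, and let $q\le D_0$ be a power of 2. Put $M=D_0s$ and $\lambda=qs$.

Divide $I$ into $D_0$ equal cubes $Q$, and arrange these in $q$ groups of equal size. Divide each $Q$ into $\rho^p$ equal cubes, called periods. Divide each period into $s$ equal small cubes, labeled by a *phase* $\phi\in\{1,\dots,s\}$ in the same way in every period.

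Let $N_Q\le1$ be the tensor cardinal B-spline of order $\rho$ with support $Q$. For $l=(Q,\phi)$ put
$$\chi_l(x)=\tfrac12N_Q(x)\,1\{x\text{ has phase }\phi\},\qquad m_l(f)=\int\chi_lf,\qquad\Delta_l(f)=m_l(f)-\frac1s\sum_{\phi'}m_{Q,\phi'}(f).$$
For the univariate cardinal B-spline $N$ and any polynomial $P$ of degree below $\rho$, the sum $\sum_{i\in\mathbb Z}N(u+i)P(u+i)$ is constant in $u$. This is the Strang–Fix property. It follows from Poisson summation, since the Fourier transform of $N$ vanishes to order $\rho$ at nonzero multiples of $2\pi$. Thus $\Delta_l$ annihilates polynomials of degree below $\rho$ in each variable, and
$$|\Delta_l(u)|\le C\|u\|_\infty/M,\qquad|\Delta_l(f)|\le CD_0^{-\alpha/p}/M\quad(f\in\mathcal H).\tag{7}$$

The coarsening $K$ gives $x$ the mark $l=(Q,\phi)$ with probability $\chi_l(x)$. It then reports the group $\Gamma$ containing $Q$ and a list $(\phi_{Q'})_{Q'\in\Gamma}$. In this list $\phi_Q=\phi$, and the other entries are independent and uniform. If $x$ receives no mark, $K$ reports a uniform group and a uniform list.

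All the $m_l(1)$ are equal, so $\nu$ is uniform and
$$Y:=Tf=1-\sum_lm_l(f)+\lambda\sum_{Q\in\Gamma}m_{Q,\phi_Q}(f)\ge\tfrac12 .$$
Under $\nu$ and given $\Gamma$, write $Y=\bar Y+\sum_{Q\in\Gamma}\xi_Q$. Here $\bar Y=E(Y\mid\Gamma)$, and the variables $\xi_Q=\lambda\Delta_{Q,\phi_Q}(f)$ are independent and centered. Therefore
$$\|Y-\bar Y\|^2=\lambda\sum_l\Delta_l(f)^2.\tag{8}$$

*Step 2: an inequality for arbitrary densities.* We claim that every density $f$ satisfies
$$\sum_l\min\{\lambda\Delta_l(f)^2,\,|\Delta_l(f)|\}\le Cd_K^2(f,1).\tag{9}$$
It suffices to prove $\sum_QE\min(\xi_Q^2,|\xi_Q|)\le CE(\sqrt Y-1)^2$ given $\Gamma$, and then average over $\Gamma$.

If $\bar Y>2$, the left side is at most $2\bar Y$. By Jensen's inequality, $E(\sqrt Y-1)^2\ge(\sqrt{\bar Y}-1)^2\ge c\bar Y$.

If $\bar Y\le2$, independence gives
$$Ee^{-Y}-e^{-\bar Y}=e^{-\bar Y}\Big(\prod_QEe^{-\xi_Q}-1\Big)\ge e^{-2}\sum_QE(e^{-\xi_Q}-1+\xi_Q)\ge c\sum_QE\min(\xi_Q^2,|\xi_Q|).$$
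Since $e^{-\bar Y}\ge e^{-1}(2-\bar Y)$, the first expression is at most $E\{e^{-Y}-e^{-1}(2-Y)\}\le CE(\sqrt Y-1)^2$. This proves (9).

*Step 3: the binary variable.* Pair the phases within each $Q$. Let $v_l$ be uniform signs, opposite within a pair and independent across pairs. In each $Q$ fix a period on which $N_Q\ge c$. Let $\beta_l$ be a fixed nonnegative smooth bump of height one, rescaled to the small cube of phase $\phi$ in this period. Put
$$f_v=1+cM^{-\alpha/p}\sum_lv_l\beta_l\in\mathcal H,\qquad w_v=\sum_lv_l\chi_l .$$
Then $|w_v|\le1/2$ and $w_v(f)=\sum_lv_l\Delta_l(f)$. The number $\tau=w_v(f_v)\asymp M^{-\alpha/p}$ does not depend on $v$.

The density of $K(\cdot\mid x)$ is at most $1+\lambda$, so $\|T\beta_l\|^2\le C\lambda/M^2$. Hence $E\|T(f_v-1)\|^2\le C\tau^2q/D_0$. Condition (i) of Lemma 5 follows, with $\zeta=Cq/(aD_0)$.

Now let $d_K(f,1)\le2\eta$, where $\eta^2=a\tau^2$. By (9), the terms with $|\Delta_l|>1/\lambda$ contribute at most $C\eta^2\le\tau/4$ to $|w_v(f)|$ when $M$ is large. The squares of the other terms sum to at most $C\eta^2/\lambda$. Hoeffding's inequality gives condition (ii) with $t=c\lambda/a$, provided $\lambda/a$ is large.

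In both applications below $\lambda\le Cn\tau^2$, while $M$ and $\lambda n\tau^2$ tend to infinity. Take $a=\kappa\{\lambda/(n\tau^2)\}^{1/2}$, with $\kappa$ a small constant. For large $n$ and every prior, Lemma 5 yields $v$ such that $K_v=K^{w_v,a}$ satisfies
$$\mathcal C_n(\Pi,K_v,\eta/5)\le C\kappa^2+\frac{Cq\tau^2}{D_0\eta^2},\qquad n\eta^2=\kappa(\lambda n\tau^2)^{1/2}.\tag{10}$$

*Step 4: Theorem 3(b).* Put $k=n\epsilon^2$, $D=n\bar\epsilon_n^2$ and $R=k^\theta D^{1-\theta}$. Choose $D_0\asymp D$ and $q\asymp k$.

- If $\alpha\ge p/2$, take $s=2^p$. Then $\lambda\asymp k$ and $n\tau^2\asymp D$.
- If $\alpha<p/2$, take $s\asymp(D/k)^{1-\theta}$. Then $\lambda\asymp n\tau^2\asymp R$.

In both cases $n\eta^2\asymp\kappa R$, and the bound in (10) is at most $C\kappa^2+Ck/(\kappa R)$. This is below $\omega/2$ if first $\kappa$ and then $c_\omega$ are small.

To bound the minimax risk, discard the list of phases. The reduced observation takes $q+2$ values. Estimate its law by empirical frequencies, and restore a uniform list. By (7) and (8), the squared Hellinger risk is at most
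$$C(q+1)/n+CqD_0^{-1-2\alpha/p}\le C\epsilon^2 .$$

It remains to remove the randomization. For each $x$, split $[0,1)$ into consecutive intervals of lengths $K_v(y\mid x)$. Let $h_N(x)$ be the outcome whose interval contains the fractional part $\{Nx_1\}$. For every density $f$ and measurable $F:I\to[0,1]$,
$$\int f(x)\,1\big[\{Nx_1\}<F(x)\big]\,dx\to\int fF\qquad(N\to\infty).$$
For simple $F$ this is the Riemann–Lebesgue lemma for periodic functions, and the general case follows by bounding $F$ above and below.

Thus the law of $h_N(y^*)$ converges to $K_vf$ for every $f$, and uniformly over the $L_1$-compact set $\mathcal H$. The risk bound therefore persists for large $N$. There are finitely many possible samples, and each has positive probability under every $K_vf$. By dominated convergence, (10) also persists for large $N$, with radius $\eta/10$ and bound $\omega$. Take $h=h_N$.

*Step 5: Theorem 4(b).* Put $b=2\gamma/(1-2\gamma)$, so that $2\alpha/p<b<1$. Choose $q=1$ and
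$$M\asymp n^{1/(1-b+4\alpha/p)},\qquad D_0\asymp M^{b-2\alpha/p}.$$
Then $\lambda=s\asymp n\tau^2$ and $\eta^2\asymp\kappa n^{-2\gamma^*}$. Since $D_0\to\infty$, the bound in (10) is below $\omega$ for small $\kappa$ and large $n$.

We must check that $K_v\in\mathcal K(\gamma,A)$. Here $\bar Y=1$, so (7) and the calculation behind (8) give $\|T(f-f')\|\le CD_0^{-1/2}\|f-f'\|_\infty$. Put $\epsilon_0=M^{-b/2}$. The Kolmogorov–Tikhomirov bound $Ct^{-p/\alpha}$ on the uniform $t$-entropy of $\mathcal H$ yields
$$H(\epsilon,T\mathcal H)\le CM(\epsilon_0/\epsilon)^{p/\alpha}\qquad(\epsilon\ge\epsilon_0).$$
Since $T\mathcal H$ has dimension at most $M$, we also have
$$H(\epsilon,T\mathcal H)\le CM+M\log(3\epsilon_0/\epsilon)\qquad(\epsilon<\epsilon_0).$$
Both bounds are at most $CM(\epsilon_0/\epsilon)^{2/b}=C\epsilon^{-2/b}$. The binary branch adds at most $C\log(2/\epsilon)$ for $\epsilon\le1$. The Le Cam–Birgé bound now gives $\epsilon_m(K_v)\le Am^{-\gamma}$ for all $m$, with $A$ independent of $n$, $v$ and $\kappa$. ∎

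### Proof of Theorem 5

Fix $0<b\le1$, and partition coordinate $i$ as follows. Each level set of $h_i$ of length at least $b$ is one interval, called *long*. Cut each remaining gap from left to right, at boundaries of level sets, into intervals with lengths in $[b,2b)$ and at most one shorter final interval. Every interval shorter than $b$ is then adjacent to one of length at least $b$.

The products of these intervals are boxes $B$, each a union of level sets of $h$ up to a null set. Call a box *full* if all its sides are at least $b$. Put
$$F(b)=\sum_B\min(nb^{2\alpha}|B|,1),$$
and let $F'(b)$ be the same sum over full boxes. Replacing short sides by adjacent ones shows that $F(b)\le3^pF'(b)$.

On $B$, the product $\prod_i\max\{\ell_i(x_i),b\}$ is at least $2^{-p}|B|$, and it is at most $|B|$ if $B$ is full. Hence
$$\sup_bF(b)\asymp\sup_bF'(b)\asymp n\Psi_n(h)\ge1.\tag{11}$$

*Lower bound.* On each full box place a rescaled nonnegative smooth bump $u_B$ of height $b^\alpha$. Then $\|\sum c_Bu_B\|_\alpha\le C\max|c_B|$. The functions $Tu_B$ have disjoint supports, and
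$$\|Tu_B\|^2\ge\Big(\int u_B\Big)^2\Big/|B|\ge cb^{2\alpha}|B| .$$
Shrink the bumps so that $n\|Tu_B\|^2=c\min(nb^{2\alpha}|B|,1)$.

Since $\epsilon_n(h)^2\ge1/n$, we may assume that $F'(b)$ is large. Collect the boxes into groups, each contributing between 1 and 2 to $F'(b)$, and discard the remainder. Sum the bumps within each group. Then pair the groups and take differences, shrinking one member of each pair to make the integral zero.

This produces $q\ge cF'(b)$ functions $U_i$ with zero integral, whose images $TU_i$ are orthogonal with squared norms of order $1/n$. Assouad's lemma (Tsybakov, 2009), applied to the densities $1+c\sum_i\pm U_i\in\mathcal H$, gives $\epsilon_n(h)^2\ge cq/n$. Now use (11).

*Upper bound.* Apply Lemma 1 with $r_J\asymp n^{-1/2}$. At level $j$, use the boxes for $b=2^{-j}$. Discard $u_j$ on the boxes with $nr_j^2|B|<1$. The squared $L_2$ error is at most $CF(b)/n$, and at most $\min\{F(b),n\}$ boxes remain.

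On each remaining box, average $u_j$ over the long sides. This does not change its image under $T$. Then shrink the box to one with endpoints in $2^{-J'}\mathbb Z$, where $J'=J+\lceil2\log_2n\rceil$. This adds a total squared error of at most $C/n$.

On a shrunken box, the resulting function is constant along the long sides. In the other coordinates it is a nonnegative combination of products of B-splines, with at most three polynomial pieces per side. By (S3), it is a nonnegative combination of at most $(3\rho)^p$ rescaled beta kernels from $\mathcal D_{\rho,J'}$.

Sum over the levels and add $1/(2L)$. By (11), we obtain a function $u$ that uses at most $Cn\Psi_n(h)\log n$ kernels and satisfies $\|T(u-f_0)\|^2\le C\Psi_n(h)(\log n)^2$. Lemma 2 gives the posterior bound. By convexity of the squared Hellinger distance, the posterior mean then has risk at most $C\Psi_n(h)(\log n)^3$, which bounds $\epsilon_n(h)^2$. ∎
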